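\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\D{\mathsf{D}}
\def\sF{\mathcal{F}}
\newcommand\norm[1]{\left\lVert{#1}\right\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Nonconvex Optimization with Unreliable Gradients and Hessians:\\ Optimal Function Sample Complexity and Its Two Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic adaptive methods tolerate derivative estimates that are accurate only with some probability $p$, because they test each step against estimated function values. These tests dominate the known sample complexity bounds, costing $O(\epsilon^{-6})$ samples in trust-region methods and $O(\epsilon^{-9/2})$ in cubic regularization. We determine, for every fixed $p$ and up to logarithmic factors, how many function samples any algorithm needs to find an $\epsilon$-stationary point when derivative estimates are free. For objectives with Lipschitz Hessian, the answer is zero if $p>1/2$, $\Theta(\epsilon^{-3})$ if $1/3<p\le 1/2$, and $\tilde\Theta(\epsilon^{-9/2})$ if $p\le 1/3$. For objectives with Lipschitz gradient, it is zero, $\Theta(\epsilon^{-4})$ and $\tilde\Theta(\epsilon^{-6})$. Thus the cost of testing every step is unavoidable exactly when $p\le 1/3$. The lower bound builds a binary tree into a smooth landscape without creating spurious stationary points. A mountain pass argument shows that this is impossible when $p>1/3$.
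\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\R^m}\phi(x)
\]
for a smooth objective that need not be convex. We treat Lipschitz gradients ($q=1$) and Lipschitz Hessians ($q=2$) together.

\begin{assumption}\label{ass}
The function $\phi$ is $q$ times continuously differentiable, where $q\in\{1,2\}$, the derivative $\nabla^q\phi$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le\Delta$.
\end{assumption}

The goal is an \emph{$\epsilon$-stationary point}, that is, a point with $\norm{\nabla\phi(x)}\le\epsilon$. Write $\D\phi=\nabla\phi$ if $q=1$ and $\D\phi=(\nabla\phi,\nabla^2\phi)$ if $q=2$. The norm of a pair $(g,H)$ is the larger of the Euclidean norm of $g$ and the operator norm of $H$. An algorithm learns about $\phi$ from two oracles, whose answers may depend on the whole past.

\medskip
{\bf Stochastic zeroth-order oracle} ($\mathsf{SZO}(v_f)$). On input $x$, it returns one \emph{function sample} $f$ with
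\[
\E[f\mid\text{past}]=\phi(x),\qquad \E[(f-\phi(x))^2\mid\text{past}]\le v_f^2 .
\]
A minibatch of size $k$ counts as $k$ samples.

\medskip
{\bf Stochastic derivative oracle} ($\mathsf{SDO}(p)$). On input $x$ and $\mu>0$, it returns an estimate $\hat\D$ with
\[
\P\big(\|\hat\D-\D\phi(x)\|\le\mu\mid\text{past}\big)\ge p .
\]
We call such an answer \emph{accurate}. Other answers are arbitrary. The number $p\in(0,1]$ is the \emph{reliability} of the oracle.

\medskip
Gradient and Hessian oracles with failure probabilities $\delta_1$ and $\delta_2$, as in \cite{SX23}, together form an $\mathsf{SDO}(1-\delta_1-\delta_2)$. We study the following quantity.

\begin{definition}[Function sample complexity]
Consider randomized algorithms that know $q,m,L,\Delta,v_f,p,\epsilon$ and that, for every $\phi$ satisfying Assumption~\ref{ass} and every pair of oracles, stop almost surely and return an $\epsilon$-stationary point with probability at least $2/3$. Then $N(p)$ is the infimum, over these algorithms, of the worst-case expected number of function samples. Calls to $\mathsf{SDO}$ are not counted.
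\end{definition}

The natural scales of the problem are
\[
r=(\epsilon/L)^{1/q},\qquad h=\epsilon r,\qquad T=\Delta/h,\qquad B=1+v_f^2/h^2 .
\]
Here $r$ is the length of a step, $h$ is the decrease it achieves, $T$ is the number of steps, and $B$ is the number of samples needed to test one step.

\medskip\noindent\textbf{Related work.}
Methods whose models are accurate with a fixed probability include trust-region \cite{BSV14,BCMS19}, line search \cite{CS18,PS20} and cubic regularization methods \cite{CS18}; see \cite{BCS26} for a survey of inexact oracles. Jin, Scheinberg and Xie \cite{JSX} bounded the total sample complexity of such methods. For the first-order trust-region method, the function estimates contribute $O(\epsilon^{-6})$. Our starting point is the analysis by Scheinberg and Xie \cite{SX23} of stochastic adaptive regularization with cubics (SARC). It uses $O(\epsilon^{-5/2})$ Hessian samples, $O(\epsilon^{-7/2})$ gradient samples and $O(\epsilon^{-9/2})$ function samples. The exponent $9/2$ also appears for the recent method of \cite{HST26}. In each case the dominant term is essentially $TB$, the cost of one test per step.

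The analyses in \cite{JSX,SX23} require $p>1/2$. Smaller $p$ is allowed in \cite{GRVZ18} with exact function values and in \cite{SX25} with noisy ones. These methods also test every step. We know of no earlier lower bound showing that the cost $TB$ is needed for any $p$.

The lower bounds of \cite{CDHS20,ACD23,ACD20}, and those of \cite{SB26} for biased derivatives, count derivative queries. They rely on chains that reveal one direction at a time, so they do not bound the number of function samples when derivative queries are free. Combining plentiful untrusted data with scarce trusted data is the idea of semi-verified learning \cite{CSV17}. Stationary points under a majority of corrupted gradients are studied in \cite{DKPT}, for corruption whose law does not depend on $x$.

\medskip\noindent\textbf{Our contributions.}
We determine $N(p)$ for every fixed $p$, up to logarithmic factors.

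\begin{theorem}\label{thm:main}
There are absolute constants $c,C,T_0>0$, and constants $C_p$ depending only on $p$, such that the following hold whenever $T\ge T_0$.
\begin{enumerate}
\item[(i)] If $p>1/2$, then $N(p)=0$.
\item[(ii)] If $1/3<p\le1/2$, then $cB\le N(p)\le C(B+\ln T)$.
\item[(iii)] If $p\le1/3$, then $N(p)\le C_p\,TB$. If also $m\ge CT\ln T$, then $N(p)\ge c\,TB/\ln^3T$.
\end{enumerate}
\end{theorem}

For fixed $L,\Delta,v_f>0$ and unrestricted dimension, this gives the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $p>1/2$ & $1/3<p\le1/2$ & $p\le1/3$\\ \hline
Lipschitz gradient & $0$ & $\Theta(\epsilon^{-4})$ & $\tilde\Theta(\epsilon^{-6})$\\
Lipschitz Hessian & $0$ & $\Theta(\epsilon^{-3})$ & $\tilde\Theta(\epsilon^{-9/2})$
\end{tabular}
\end{center}
There are two main results.
\begin{enumerate}
\item The lower bound in (iii) shows that the exponents $6$ and $9/2$ are optimal when $p\le1/3$. It holds against unlimited derivative queries of every order, even if the accurate answers are exact.
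\item The upper bound in (ii) shows that the threshold $1/3$ is sharp. Above it, the entire optimization costs essentially as many function samples as testing one step.
\end{enumerate}
The remaining bounds follow from standard arguments, which we include.

Two limits of scope should be kept in mind. The algorithm for (ii) is information-theoretic: it makes finitely many derivative calls, but we give no useful bound on their number. Also, $\mathsf{SZO}$ does not offer common random numbers, which can lower the cost of a test \cite{HST26}.

\medskip\noindent\textbf{Paper structure.}
Section~\ref{sec:basic} proves (i) and the upper bound in (iii). Section~\ref{sec:two} proves (ii). Section~\ref{sec:three}, which can be read independently, proves the lower bound in (iii). Throughout, $T\ge T_0$, and $c,C$ denote positive absolute constants that may change between occurrences.

\section{Methods That Test Every Step or No Step}\label{sec:basic}

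We use a trust-region step of fixed radius, as in \cite{LY}. Set
\[
\rho=r/64,\qquad \mu_0=\frac{\epsilon}{64(1+\rho)},\qquad \beta=h/1024 .
\]
Given an estimate $(g,H)$ of $\D\phi(x)$, with $H$ symmetric and $H=0$ if $q=1$, the \emph{trial point} is $x^+=x+s$, where $s$ globally minimizes $P(s)=g^Ts+\frac12s^THs$ over $\norm s\le\rho$.

\begin{lemma}[An accurate estimate gives decrease or stationarity]\label{lem:step}
If the estimate is within $\mu_0$ of $\D\phi(x)$, then $x^+$ is $(\epsilon/4)$-stationary or $\phi(x^+)\le\phi(x)-\beta$.
\end{lemma}
\begin{proof}
For $\norm u\le\rho$ we have $\norm{\nabla\phi(x+u)-\nabla P(u)}\le L\rho^q+\mu_0(1+\rho)\le\epsilon/32$. Hence $\phi(x^+)-\phi(x)\le P(s)+\rho\epsilon/32$. The optimality conditions for the subproblem \cite{MS83} give $\nu\ge0$ with $\nabla P(s)=-\nu s$, $H+\nu I\succeq0$ and $\nu(\rho-\norm s)=0$. Therefore
\[
P(s)=-\tfrac12s^T(H+\nu I)s-\tfrac\nu2\norm s^2\le-\tfrac\rho2\norm{\nabla P(s)} .
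\]
If $\norm{\nabla\phi(x^+)}>\epsilon/4$, then $\norm{\nabla P(s)}>7\epsilon/32$, so $\phi(x^+)-\phi(x)\le-5\rho\epsilon/64\le-\beta$.
\end{proof}

Two facts about the oracles will be used repeatedly. An average of $k$ function samples has mean squared error at most $v_f^2/k$. The number of accurate answers in $k$ calls to $\mathsf{SDO}(p)$ stochastically dominates a binomial variable with parameters $(k,p)$.

\begin{lemma}[Stationarity test]\label{lem:test}
For each $\delta\in(0,1)$ there is a test, using $O_{p,\delta}(1)$ derivative calls and $O_{p,\delta}(B)$ function samples, that with probability at least $1-\delta$ accepts $x$ if $\norm{\nabla\phi(x)}\le\epsilon/4$ and rejects $x$ if $\norm{\nabla\phi(x)}>\epsilon$.
\end{lemma}
\begin{proof}
Call $\mathsf{SDO}$ at $x$ with $\mu=\epsilon/16$, a total of $\lceil p^{-1}\ln(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some answer is accurate. For each returned gradient $g\ne0$, estimate the derivative of $\phi$ in direction $g/\norm g$ by a central difference with step $r/8$. The bias is at most $\epsilon/16$. By Chebyshev's inequality, $O_{p,\delta}(B)$ samples make all sampling errors at most $\epsilon/16$ with probability at least $1-\delta/2$. Accept if no estimate exceeds $\epsilon/2$.

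Suppose both events occur. If $\norm{\nabla\phi(x)}\le\epsilon/4$, every estimate is at most $3\epsilon/8$. If $\norm{\nabla\phi(x)}>\epsilon$, the directional derivative for an accurate $g$ is at least $\norm{\nabla\phi(x)}-2\mu>7\epsilon/8$, so its estimate exceeds $3\epsilon/4$.
\end{proof}

\begin{algorithm2e}[ht]
\caption{Testing every step}\label{alg:one}
\textbf{1. Descend.} Set $x_0=0$ and $n=\lceil100\Delta/(p\beta)\rceil$. For $k=0,\dots,n-1$, call $\mathsf{SDO}$ at $(x_k,\mu_0)$ and form $x_k^+$. Estimate $\phi(x_k^+)-\phi(x_k)$ with mean absolute error at most $p\beta/100$. Set $x_{k+1}=x_k^+$ if the estimate is negative, and $x_{k+1}=x_k$ otherwise.

\textbf{2. Select.} Draw $\lceil12/p\rceil$ trial points uniformly at random. Apply Lemma~\ref{lem:test} with $\delta=p/400$ to each. Return an accepted point, or $0$ if there is none.
\end{algorithm2e}

\begin{theorem}\label{thm:basic}
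If $p>1/2$, then $N(p)=0$. For every $p>0$, Algorithm~\ref{alg:one} succeeds with probability at least $2/3$, using $O_p(T)$ derivative calls and $O_p(TB)$ function samples.
\end{theorem}
\begin{proof}
Let $p>1/2$. At each iterate, call $\mathsf{SDO}$ repeatedly with $\mu=\mu_0/3$, and select an answer that is within $2\mu_0/3$ of more than half of the answers. If most answers are accurate, such an answer exists and is within $\mu_0$ of $\D\phi$. Stop if its gradient has norm at most $\epsilon/2$, and otherwise move to the trial point. By Lemma~\ref{lem:step}, at most $1024T+2$ successful votes are needed to stop at an $\epsilon$-stationary point, and we allow no more. With $C(p-\frac12)^{-2}\ln T$ calls per vote, all votes succeed with probability at least $2/3$.

Now consider Algorithm~\ref{alg:one}, whose oracle counts are immediate. If $e_k$ is the error of the $k$th estimate, then $\phi(x_{k+1})\le\min\{\phi(x_k),\phi(x_k^+)\}+|e_k|$. Let $Z$ count the iterations with an accurate answer whose trial point is not $(\epsilon/4)$-stationary. Lemma~\ref{lem:step} gives $\beta Z\le\Delta+\sum_k|e_k|$. Thus $\E Z\le pn/50$ and $\P(Z>pn/4)\le0.08$.

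At least $pn/2$ answers are accurate, except with probability $e^{-pn/8}\le0.01$. Outside these two events, at least $pn/4$ trial points are $(\epsilon/4)$-stationary. Step 2 then misses them with probability at most $e^{-3}$, and some test errs with probability at most $0.04$. The total is below $1/3$.
\end{proof}

\section{Reliability Above One Third}\label{sec:two}

When $p>1/3$, repeated calls at a point leave at most two candidates for $\D\phi$. The candidates may merge and separate many times as $x$ varies, so exponentially many objectives can remain consistent with the answers. We show that derivative calls nevertheless reduce the problem to a search along one sequence of points. Let $n$ be the least power of two with $n\ge4\Delta/\beta$.

\begin{definition}[Route]
A \emph{route} consists of points $z_0=0,z_1,\dots,z_n$ and sets $S_1,\dots,S_n$ of one or two points each. It is \emph{valid} for $\phi$ if, for every $k$,
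\begin{equation}\label{eq:route}
\phi(z_k)<\phi(z_{k-1})-\beta\qquad\text{or}\qquad\min_{x\in S_k}\norm{\nabla\phi(x)}<\epsilon/4 .
\end{equation}
\end{definition}

Algorithm~\ref{alg:two} finds a valid route without any function samples. It then uses bisection to find an index at which the first alternative fails. Bisection on function values is also used for one-dimensional problems in \cite{CBS23}.

\begin{algorithm2e}[ht]
\caption{Bisection along a route}\label{alg:two}
\textbf{1. Find a route.} Fix a dense sequence $x_1,x_2,\dots$ in $\R^m$. For $i=1,2,\dots$, call $\mathsf{SDO}$ at $(x_i,1/i)$ often enough that, with probability at least $1-2^{-i}/20$, more than a third of the answers are accurate. Let $\sF_i$ be the set of functions $\varphi$ satisfying Assumption~\ref{ass} and $\varphi(0)=0$ such that, for each $j\le i$, more than a third of the answers at $x_j$ are within $1/j$ of $\D\varphi(x_j)$. Stop as soon as one route is valid for all of $\sF_i$.

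\textbf{2. Bisect.} Start from the index interval $[0,n]$. When the interval has length $2^{j+1}$, $j\ge0$, estimate $\phi(z_k)$ at its ends and its midpoint, using $1+\lfloor2^{-j}(200v_f/\beta)^2\rfloor$ samples for each. Keep the half with the larger estimated increment. Let $[k-1,k]$ be the final interval.

\textbf{3. Select.} Apply Lemma~\ref{lem:test}, with reliability $1/3$ and $\delta=1/20$, to each point of $S_k$. Return an accepted point, or $0$ if there is none.
\end{algorithm2e}

\subsection{Deterministic Properties of Two-Valued Families}

\begin{definition}[Two-valued family]
A nonempty family $\sF$ of functions with Lipschitz $q$th derivatives is \emph{two-valued} if differences of its members have $2L$-Lipschitz $q$th derivatives and $\{\D\phi(x):\phi\in\sF\}$ has at most two elements for every $x$. We write $\Omega$ for the open set where it has two.
\end{definition}

The key result is Proposition~\ref{prop:route}, which constructs one step of a route. Lemmas~\ref{lem:classes} and~\ref{lem:patch} show that each component of $\Omega$ carries one binary choice, and that these choices can be combined freely. Lemma~\ref{lem:conn} is a form of the mountain pass principle \cite{AR73}.

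\begin{lemma}[Two classes on each component]\label{lem:classes}
For each connected component $U$ of $\Omega$, the family $\sF$ splits into two nonempty classes such that members of the same class differ by a constant on $\overline U$.
\end{lemma}
\begin{proof}
Given $x\in U$, choose members $\phi_1,\phi_2$ and a ball around $x$ on which $\D\phi_1\ne\D\phi_2$. For any $\phi\in\sF$, the sets $\{\D\phi=\D\phi_1\}$ and $\{\D\phi=\D\phi_2\}$ partition this ball into relatively closed sets, so one of them is the whole ball. The partition of $\sF$ by the value of $\D\phi(x)$ is therefore locally constant in $x$, and hence constant on $U$. Members of one class have equal gradients on the connected open set $U$.
\end{proof}

\begin{lemma}[Patching]\label{lem:patch}
Choose a member $\phi_U\in\sF$ for each component $U$. There is a function $F$ with locally Lipschitz gradient such that $\nabla F=\nabla\phi_U$ on each $U$, and $\nabla F$ is the common gradient of the family outside $\Omega$.
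\end{lemma}
\begin{proof}
This is trivial if $\Omega=\R^m$. Otherwise fix $\phi_*\in\sF$, and let $e$ be the vector field equal to $e_U=\nabla(\phi_U-\phi_*)$ on each $U$ and to zero outside $\Omega$. On any ball, the fields $e_U$ have a common Lipschitz constant. For $q=2$ this holds because their derivatives are $2L$-Lipschitz and all vanish at a point outside $\Omega$.

If two points do not lie in a common component, the segment between them contains a point outside $\Omega$, where every $e_U$ vanishes. It follows that $e$ is locally Lipschitz. Its derivative is symmetric almost everywhere in $\Omega$. It is zero almost everywhere outside $\Omega$, since the derivative of a locally Lipschitz map vanishes almost everywhere on its zero set \cite[Section~3.1]{EG}. Thus $e$ has zero distributional curl and is a gradient. Add its potential to $\phi_*$.
\end{proof}

\begin{lemma}[Connected sublevel sets]\label{lem:conn}
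If $\nabla F$ is locally Lipschitz and $\norm{\nabla F}\ge\eta>0$ on $\R^m$, then every set $\{F<a\}$ is nonempty and connected.
\end{lemma}
\begin{proof}
The field $-\nabla F/\norm{\nabla F}^2$ is bounded and locally Lipschitz. Its flow exists for all time and decreases $F$ at unit rate, so the set is nonempty. Given two of its points, apply the flow to the segment between them until the image lies in $\{F<a\}$. This image and the trajectories of the endpoints connect the two points within the set.
\end{proof}

\begin{proposition}[Common decrease or two candidates]\label{prop:route}
Let $\sF$ be two-valued, with each member bounded below. For every $z$ there are a point $z'$ and a set $S$ of one or two points such that each $\phi\in\sF$ satisfies $\phi(z')<\phi(z)-\beta$ or $\min_{x\in S}\norm{\nabla\phi(x)}<\epsilon/4$.
\end{proposition}
\begin{proof}
Let $\eta=\epsilon/8$, and add $\eta(\sqrt{1+\norm{x-z}^2}-1)$ to every member. This term is nonnegative, vanishes at $z$, and has gradient norm below $\eta$. The new family is two-valued, and its members have compact sublevel sets. It suffices to prove the claim for the new family, with the second alternative replaced by $\min_S\norm{\nabla\phi}\le\eta$.

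Call a class on $U$ \emph{steep} if its gradient has norm greater than $\eta$ throughout $U$. If the common gradient has norm at most $\eta$ at some point outside $\Omega$, let $S$ consist of that point. If some component has no steep class, let $S$ contain one $\eta$-stationary point for each of its classes. In both cases we are done. So assume that the common gradient has norm greater than $\eta$ outside $\Omega$, and number the classes so that class 1 is steep on every component.

\emph{Step 1: a point with no common decrease.} Let $y$ minimize one fixed member over the nonempty compact set $\{x:\phi(x)\le\phi(z)\text{ for all }\phi\in\sF\}$. Then
\begin{equation}\label{eq:pareto}
\text{no point $x$ satisfies $\phi(x)<\phi(y)$ for all $\phi\in\sF$.}
\end{equation}
If $y\notin\Omega$, the increments of any two members from $y$ to $y+s$ differ by at most $2L\norm s^{q+1}$. A short step against the common gradient would then contradict \eqref{eq:pareto}. So $y$ lies in a component $U$ of $\Omega$.

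\emph{Step 2: class 2 on $U$ is not steep.} Suppose it is. For $i=1,2$, use Lemma~\ref{lem:patch} to form $F_i$ from class $i$ on $U$ and class 1 on all other components, with $F_i(y)=0$. Both functions have gradient norm greater than $\eta$ everywhere. By Lemma~\ref{lem:conn}, the open sets $Y_i=\{F_i<0\}$ are connected. Each meets $U$, because $\nabla F_i(y)\ne0$. On $\overline U$ we have $F_i=\phi-\phi(y)$ for all $\phi$ in class $i$, so \eqref{eq:pareto} gives $Y_1\cap Y_2\cap\overline U=\emptyset$.

Put $\psi=F_2-F_1$. It is positive on $Y_1\cap\overline U$ and locally constant outside $\overline U$. Hence $\{x\in Y_1:\psi(x)\le0\}$ is both open and closed in $Y_1$. It is not all of $Y_1$, so it is empty. Thus $\psi>0$ on $Y_1$. In the same way $\psi<0$ on $Y_2$, and therefore $Y_1\cap Y_2=\emptyset$.

On the other hand, $F_1$ is bounded below on $\overline U$. For sufficiently negative $a$, the connected open set $\{F_1<a\}$ misses $\overline U$, so $\psi$ is constant on it. Since $F_1$ is unbounded below on this set, the set contains a point where both $F_1$ and $F_2$ are negative. This is a contradiction.

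We may therefore let $S$ consist of one point of $U$ that is $\eta$-stationary for all of class 2.

\emph{Step 3: decrease for class 1.} Take $\phi_1$ and $\phi_2$ from the two classes. Follow the unit-speed steepest descent path of $\phi_1$ from $y$. Since $\phi_1$ is steep on $U$ and bounded below, the path reaches a point $z'\in\partial U$. Every $\phi$ in class 1 satisfies
\[
\phi(z')\le\phi(y)-\eta\norm{z'-y}\le\phi(z)-\eta\norm{z'-y}.
\]
By \eqref{eq:pareto}, $\ip{\nabla\phi_1(y)}{\nabla\phi_2(y)}\le0$, as otherwise $-\nabla\phi_1(y)$ would be a descent direction for both classes. Also $\D(\phi_1-\phi_2)(z')=0$, since $z'\notin\Omega$. Taylor's theorem gives
\[
\eta<\norm{\nabla\phi_1(y)-\nabla\phi_2(y)}\le2L\norm{z'-y}^q .
\]
Thus $\norm{z'-y}>r/16$, and the decrease exceeds $\eta r/16=h/128>\beta$.
\end{proof}

\subsection{Stochastic Properties of Algorithm~\ref{alg:two}}

\begin{lemma}[A valid route is found]\label{lem:find}
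Let $p>1/3$. Step 1 stops for every sequence of answers. With probability at least $0.95$, its route is valid for $\phi$.
\end{lemma}
\begin{proof}
Fix an infinite sequence of answers. Use the topology of locally uniform convergence of functions and their first $q$ derivatives. The sets $\sF_i$ are closed and decreasing. They are compact by the Arzel\`a--Ascoli theorem, since the answers at $x_1$ bound $\D\varphi(x_1)$.

Their intersection $\sF_\infty$ is empty or two-valued. Indeed, suppose three members have pairwise different values of $\D$ at some point. By continuity and density, these values are pairwise more than $2/i$ apart at some $x_i$. This gives three disjoint groups of answers at $x_i$, each containing more than a third of them, which is impossible.

Applying Proposition~\ref{prop:route} $n$ times gives a route valid for all of $\sF_\infty$; if $\sF_\infty$ is empty, any route will do. The inequalities in \eqref{eq:route} are strict, so the functions for which this route is valid form an open set. By compactness, this set contains some $\sF_i$, and Step 1 stops. Strictness and compactness also allow the route to have rational points, so it can be selected from a fixed enumeration.

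Finally, by the union bound, $\phi-\phi(0)$ belongs to every $\sF_i$ that is constructed with probability at least $0.95$.
\end{proof}

\begin{lemma}[Bisection finds a step without sufficient decrease]\label{lem:bisect}
Step 2 uses $O(B+\ln T)$ samples. With probability at least $0.95$, its output satisfies $\phi(z_k)\ge\phi(z_{k-1})-\beta$.
\end{lemma}
\begin{proof}
The sample count follows by summing a geometric series. Define the slope of an index interval $[a,b]$ as $(\phi(z_b)-\phi(z_a))/(b-a)$. The initial slope is at least $-\Delta/n\ge-\beta/4$.

The slope of an interval is the mean of the slopes of its halves. Hence, at length $2^{j+1}$, the slope falls by at most $2^{-j-1}|2e_{\rm mid}-e_{\rm left}-e_{\rm right}|$, where the $e$'s are the three estimation errors. Each has mean absolute value at most $2^{j/2}\beta/200$. The expected total fall is therefore at most $\sum_{j\ge0}2^{-j/2}\beta/100<0.035\beta$. By Markov's inequality, it exceeds $3\beta/4$ with probability below $0.05$.
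\end{proof}

\subsection{Function Sample Complexity}

\begin{theorem}\label{thm:two}
If $p>1/3$, then $N(p)\le C(B+\ln T)$. If $p\le1/2$, then $N(p)\ge cB$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:find} and~\ref{lem:bisect}, $S_k$ contains an $(\epsilon/4)$-stationary point with probability at least $0.9$. Step 3 uses $O(B)$ samples and errs with probability at most $0.1$. This proves the upper bound.

For the lower bound, let $u$ be the first coordinate of $x$, and take $\phi_0=4h\sin(u/(2r))$ and $\phi_1=4h\cos(u/(2r))$. Both satisfy Assumption~\ref{ass} when $T\ge8$. They have no common $\epsilon$-stationary point, since $\norm{\nabla\phi_0}^2+\norm{\nabla\phi_1}^2=4\epsilon^2$. Let $\mathsf{SDO}$ return $\D\phi_0$ or $\D\phi_1$ with equal probability, and let $\mathsf{SZO}$ add independent Gaussian noise of variance $v_f^2$.

The laws of a successful algorithm's run under $\phi_0$ and $\phi_1$ have total variation distance at least $1/3$. The runs can be coupled until the first function sample, so the expected number of samples is at least $1/3$. If $v_f>0$, each sample contributes at most $16h^2/v_f^2$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality show that the expected number is also at least $v_f^2/(72h^2)$.
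\end{proof}

\section{Reliability at Most One Third}\label{sec:three}

We construct functions $\phi_b$, indexed by $b\in\{0,1\}^n$, with two properties. Near any point they take at most three forms up to additive constants, so an $\mathsf{SDO}(1/3)$ can hide $b$ completely. Yet any $\epsilon$-stationary point of $\phi_b$ determines all but the last bit of $b$.

The variables are a scalar $t$ and a vector $y\in\R^{m-1}$. We start from the function $t$ and dig a descending valley along one branch of a tree of curves. The valley is dug in layers, and layer $j$ depends only on the first $j$ bits of $b$. The branches separate fast enough that each point is affected by only one fork.

Write $|w|$ for the length of a binary word, $w\preceq w'$ if $w$ is a prefix of $w'$, and $b|j$ for the prefix of $b$ of length $j$. Throughout this section,
\[
5\le n\le T,\qquad M=500,\qquad \bar t=M(n+2),\qquad \lambda=K\sqrt{\ln T},
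\]
where $K$ is a sufficiently large absolute constant. The integer $n$ is chosen in Section~\ref{sec:lower}.

\subsection{A Tree of Separating Curves}

The square-root weights in the next lemma come from Bourgain's embedding of the binary tree in Hilbert space \cite{Bou86}. We need a smooth version in which distances also grow at a definite rate.

\begin{lemma}[Separating curves]\label{lem:curves}
If $m\ge CT\ln T$, there are smooth curves $\gamma_b:\R\to\R^{m-1}$, vanishing for $t\le M$, with the following properties for $t\le\bar t$. Their first three derivatives have norm at most $\lambda$. If $b$ and $b'$ first differ in bit $k$, then
\begin{enumerate}
\item[(a)] $\gamma_b(t)=\gamma_{b'}(t)$ for $t\le Mk$;
\item[(b)] $\norm{\gamma_b(t)-\gamma_{b'}(t)}\ge(t-Mk-1)/2$;
\item[(c)] $\ip{\dot\gamma_b-\dot\gamma_{b'}}{\gamma_b-\gamma_{b'}}\ge\frac12\norm{\gamma_b-\gamma_{b'}}-2$.
\end{enumerate}
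\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\omega$ with $\omega(s)=0$ for $s\le0$, $\omega(s)\le\sqrt s$ on $[0,1]$, and $\omega(s)=\sqrt s$ for $s\ge1$. With orthonormal vectors $e_{i,w}$, define
\[
\Gamma_b(t)=\sum_{i=M}^{\bar t}\omega(t-i)\,e_{i,\,b|\min\{n,\lfloor i/M\rfloor\}} .
\]
For $l=1,2,3$ and $s\ge0$ we have $\omega^{(l)}(s)^2\le C/(1+s)$. Summing over $i$ gives $\|\Gamma_b^{(l)}\|\le\lambda/2$.

The curves $\Gamma_b$ and $\Gamma_{b'}$ use different unit vectors exactly for $i\ge Mk$. So they agree for $t\le Mk$, where (b) and (c) are trivial. Let $s=t-Mk\ge0$ and $\varrho=\norm{\Gamma_b(t)-\Gamma_{b'}(t)}$. Then $\varrho^2=2W(s)$, where $W(s)=\sum_{i\ge0}\omega(s-i)^2$. We have $W'(s)\ge\lfloor s\rfloor\ge(s-1)_+$ and $W(s)\le(s+1)^2/2$. Consequently
\begin{equation}\label{eq:expand}
s-1\le\varrho\le s+1,\qquad \ip{\dot\Gamma_b-\dot\Gamma_{b'}}{\Gamma_b-\Gamma_{b'}}=W'(s)\ge\varrho-2 .
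\end{equation}

To reduce the dimension, let $\Pi$ have $m-1$ rows and independent centered Gaussian entries of variance $1/(m-1)$. On a fixed subspace of dimension $d\le m-1$, its singular values are within $(\sqrt d+a)/\sqrt{m-1}$ of $1$ with probability at least $1-2e^{-a^2/2}$ \cite{DS01}. Each of the $4^n$ pairs of curves lies in a subspace of dimension at most $2\bar t$. Taking $a=2\sqrt n$ and a union bound, we find a $\Pi$ such that
\[
|\ip{\Pi u}{\Pi u'}-\ip u{u'}|\le\frac{\norm u\norm{u'}}{4\lambda}
\]
on each of these subspaces. Put $\gamma_b=\Pi\Gamma_b$. Norms change by a factor in $[\frac12,\frac32]$, and the inner product in \eqref{eq:expand} changes by at most $\varrho/4$. All claims follow.
\end{proof}

The next lemma is what excludes spurious stationary points. From any point, one can move backward in $t$ so as to approach all distant curves at once. Its proof adapts the extension argument for monotone sets \cite{DF64}. Let
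\[
d_b(t,y)=\sqrt{1+\norm{y-\gamma_b(t)}^2},
\]
and write $\partial_{(1,V)}$ for the derivative in direction $(1,V)$.

\begin{lemma}[A common direction]\label{lem:retreat}
For every $(t,y)$ with $t\le\bar t$, there is $V$ with $\norm V\le2\lambda$ such that $\partial_{(1,V)}d_b\ge1/8$ for all $b$ with $d_b(t,y)\ge10$.
\end{lemma}
\begin{proof}
Put $u_b=\gamma_b(t)-y$. Take any probability distribution on $\{0,1\}^n$, let $b,b'$ be independent draws from it, and let $\bar u=\E u_b$. Lemma~\ref{lem:curves}(c) and Jensen's inequality give
\[
\E\ip{\dot\gamma_b-\E\dot\gamma_b}{u_b}
=\tfrac12\E\ip{\dot\gamma_b-\dot\gamma_{b'}}{u_b-u_{b'}}
\ge\tfrac14\E\norm{u_b-\bar u}-1
\ge\tfrac14\E\norm{u_b}-\tfrac14\norm{\bar u}-1 .
\]
Set $V=\E\dot\gamma_b-\bar u/(4\norm{\bar u})$, omitting the last term if $\bar u=0$. Then $\norm V\le2\lambda$ and
\[
\E\big[\ip{\dot\gamma_b-V}{u_b}-\tfrac14\norm{u_b}+1\big]\ge0 .
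\]
This expectation is affine in $V$ and in the distribution. By the minimax theorem, a single $V$ with $\norm V\le2\lambda$ makes the bracket nonnegative for every $b$. Since $\norm{u_b}\ge d_b-1$, we obtain
\[
\partial_{(1,V)}d_b=\frac{\ip{\dot\gamma_b-V}{u_b}}{d_b}\ge\frac14-\frac5{4d_b},
\]
which is at least $1/8$ when $d_b\ge10$.
\end{proof}

\subsection{Deterministic Properties of the Hard Functions}

For each word $w$ with $|w|\le n$, define
\[
\tau_w(t,y)=t+16\ln\Big(2^{|w|-n}\sum_{b\succeq w}e^{-d_b(t,y)}\Big).
\]
This is $t$ minus $16$ times a smoothed distance to the curves that extend $w$. Using $16\ln2<12$ and Lemma~\ref{lem:curves}(a), we have
\begin{align}
\tau_w&\le t-16\min_{b\succeq w}d_b,\label{eq:t1}\\
\tau_w&\ge\tau_{w'}-12(|w'|-|w|) &&\text{if } w\preceq w',\label{eq:t2}\\
\tau_{b|j}&=t-16d_b &&\text{if } t\le M(j+1)\text{ or }j=n.\label{eq:t3}
\end{align}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-250,250]$ and $0$ outside $(-300,300)$. For $j\ge1$ let $\Psi_j(s)=\int_{-\infty}^{s-Mj}\chi$, so that $0\le\Psi_j\le600$. Let $\Psi_0(s)=s$ for $s\le0$ and $\Psi_0(s)=\int_0^s\chi$ for $s\ge0$. Put $\theta(t)=M(n+1)+\Psi_0(t-M(n+1))$. Then $\theta(t)=t$ for $t\le M(n+1)$, $0\le\theta'\le1$, and $\theta<\bar t$. Define
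\begin{equation}\label{eq:hard}
G_b=\sum_{j=0}^n\Psi_j(\tau_{b|j}),\qquad \Phi_b(t,y)=t-2G_b(\theta(t),y).
\end{equation}

\begin{definition}[Open and saturated words]
At a point $(t,y)$ with $t\le\bar t$, a word $w$ is \emph{open} if it is empty or $\tau_w\ge M|w|-300$. It is \emph{saturated} if $\tau_w>M|w|+300$.
\end{definition}

The term $\Psi_{|w|}(\tau_w)$ vanishes near the point if $w$ is not open. It is constant near the point if $w$ is saturated.

\begin{lemma}[At most three local forms]\label{lem:three}
At any point with $t\le\bar t$, prefixes of open words are open, and at most two words of each length are open. On some neighborhood of the point, each $G_b$ has at most two nonconstant terms, and the $G_b$ take at most three forms up to additive constants.
\end{lemma}
\begin{proof}
Let $w'$ be open and let $w$ be a prefix that is $l\ge1$ bits shorter. By \eqref{eq:t2}, $\tau_w\ge M|w|+488l-300$. So $w$ is open, and it is saturated if $l\ge2$.

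Suppose $w$ and $w'$ are open and neither is a prefix of the other. Let them first differ in bit $k$. By \eqref{eq:t1}, the triangle inequality and Lemma~\ref{lem:curves}(b),
\[
2(Mk-300)\le\tau_w+\tau_{w'}\le2t-8(t-Mk-1).
\]
Hence $t<Mk+102$. An open word longer than $k$ would require $t\ge Mk+200$. So $k$ is the greatest length of an open word, and $w,w'$ have length $k$ and differ only in their last bit.

Let $\ell$ be the greatest length of an open word. If $\ell=0$, all $G_b$ agree near the point. Otherwise, we have shown that there is a unique open word $u$ of length $\ell-1$, that all open words of length $\ell$ extend $u$, and that all shorter open words are saturated. Only the terms $j=\ell-1$ and $j=\ell$ can be nonconstant. If $b$ does not extend $u$, both vanish. If it does, both are determined by bit $\ell$ of $b$. This gives three cases.
\end{proof}

\begin{lemma}[No spurious stationary points]\label{lem:grad}
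If the full word $b$ is not open at $(\theta(t),y)$, there is $V$ with $\norm V\le2\lambda$ and $|\partial_{(1,V)}\Phi_b(t,y)|\ge1$.
\end{lemma}
\begin{proof}
Put $s=\theta(t)$, and evaluate all $d_{b'}$ and $\tau_w$ at $(s,y)$. Call $j$ \emph{active} if $\Psi_j'(\tau_{b|j})>0$. An active $j$ satisfies $j<n$ and $\tau_{b|j}<Mj+300$. We first show that
\begin{equation}\label{eq:early}
\text{if $j$ is active and $d_{b'}<10$ for some $b'\succeq b|j$, then $s<M(j+1)$.}
\end{equation}
Otherwise $k=\min\{n,\lfloor s/M\rfloor\}$ is at least $j+1$. Applying \eqref{eq:t2} and \eqref{eq:t3} to $b'|k$ gives
\[
\tau_{b|j}\ge s-160-12(k-j)\ge Mj+488(k-j)-160>Mj+300,
\]
a contradiction.

\emph{Case 1: $d_{b'}\ge10$ for every active $j$ and every $b'\succeq b|j$.} Take $V$ from Lemma~\ref{lem:retreat} at $(s,y)$. For active $j$, the derivative $\partial_{(1,V)}\tau_{b|j}$ is a convex combination of the numbers $1-16\,\partial_{(1,V)}d_{b'}$ with $b'\succeq b|j$, all of which are negative. Hence $\partial_{(1,V)}G_b(s,y)\le0$. In the direction $(1,\theta'(t)V)$, the derivative of $\Phi_b$ is $1-2\theta'(t)\,\partial_{(1,V)}G_b(s,y)\ge1$.

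\emph{Case 2: $d_{b'}<10$ for some active $j$ and some $b'\succeq b|j$.} By \eqref{eq:early}, $s<M(j+1)\le Mn$. Thus $\theta$ is the identity near $t$, and $d_b=d_{b'}<10$ by Lemma~\ref{lem:curves}(a). Take $V=\dot\gamma_b(t)$, so that $\partial_{(1,V)}d_b=0$. By \eqref{eq:early} with $b'=b$, every active $i$ has $t<M(i+1)$. Then \eqref{eq:t3} gives $\partial_{(1,V)}\tau_{b|i}=1$ for every active $i$, so
\[
\partial_{(1,V)}\Phi_b=1-2\sum_{i=0}^n\Psi_i'(\tau_{b|i}).
\]
It remains to find a term equal to $1$. Let $\tau=t-16d_b\le Mn$. There is $i\in\{0,\dots,n\}$ with $\Psi_i'(\tau)=1$ and $\tau\le Mi+250$. Then $t<Mi+410<M(i+1)$, so $\tau_{b|i}=\tau$ by \eqref{eq:t3}. Hence $\partial_{(1,V)}\Phi_b\le-1$.
\end{proof}

\begin{lemma}[Initial gap and smoothness]\label{lem:smooth}
We have $\Phi_b(0,0)-\inf\Phi_b\le2500n$. The second and third derivatives of $(u,y)\mapsto\Phi_b(u/\lambda,y)$ are bounded in operator norm by an absolute constant $K_1\ge1$.
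\end{lemma}
\begin{proof}
At the origin every $\tau_w$ equals $-16$, so $\Phi_b(0,0)=32$. By \eqref{eq:t1}, $G_b(\theta(t),y)\le\sum_j\Psi_j(t)$. This sum equals $t$ for $t\le0$ and never exceeds $600(n+1)$. Hence $\Phi_b\ge-1200(n+1)$, which proves the first claim.

The first three derivatives of $u\mapsto\gamma_b(\theta(u/\lambda))$ and of $z\mapsto\sqrt{1+\norm z^2}$ are bounded by absolute constants. So are those of $d_b(\theta(u/\lambda),y)$. Along any line, the first three derivatives of $\ln\sum_be^{-d_b}$ are fixed polynomials in weighted averages of products of these derivatives. Their bounds therefore do not depend on the number of terms. By polarization, the same is true of the operator norms. Each term of $G_b(\theta(u/\lambda),y)$ thus has its first three derivatives bounded by an absolute constant. By Lemma~\ref{lem:three}, at most two terms contribute at any point.
\end{proof}

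\subsection{Function Sample Complexity}\label{sec:lower}

Write $x=(u,y)$ and set
\[
R=(4K_1\lambda)^{1/q}r,\qquad A=4\lambda\epsilon R,\qquad n=\Big\lfloor\frac{\Delta}{2500A}\Big\rfloor,\qquad
\phi_b(x)=A\,\Phi_b\Big(\frac u{\lambda R},\frac yR\Big).
\]
Then $h\le A\le Ch(\ln T)^{(q+1)/(2q)}\le Ch\ln T$, so $5\le n\le T$ for $T\ge T_0$. Since $AK_1/R^{q+1}=L$, Lemma~\ref{lem:smooth} shows that $\phi_b$ satisfies Assumption~\ref{ass}.

Define the \emph{depth} $J(x,b)$ as the largest $j$ such that $b|j$ is open at $(\theta(u/(\lambda R)),y/R)$. The direction $(1,V)$ of Lemma~\ref{lem:grad} corresponds to a vector of norm at most $3\lambda R$ in the variable $x$. Therefore
\begin{equation}\label{eq:depth}
J(x,b)<n\quad\Longrightarrow\quad\norm{\nabla\phi_b(x)}\ge\frac A{3\lambda R}>\epsilon .
\end{equation}

Let $\mathsf{SDO}$ return a uniformly random element of the set $\{\D\phi_b(x):b\in\{0,1\}^n\}$. By Lemma~\ref{lem:three} this set has at most three elements. The oracle is thus an $\mathsf{SDO}(1/3)$ for every $\phi_b$. It does not depend on $b$, so we regard it as part of the algorithm's internal randomness. Let $\mathsf{SZO}$ add independent Gaussian noise of variance $v_f^2$, and draw $b$ uniformly.

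The next lemma shows that the algorithm must pay separately for each group of five bits.

\begin{lemma}[Samples are needed at every depth]\label{lem:info}
Let $a=1+\lfloor10^{-8}v_f^2/A^2\rfloor$ and $0\le k\le n-5$. Suppose an algorithm returns an $\epsilon$-stationary point with probability at least $2/3$. Then, with probability at least $1/3$, it takes at least $a/2$ function samples at points with $k\le J<k+5$.
\end{lemma}
\begin{proof}
Append $a$ extra samples at the returned point. Call a sample \emph{deep} if $J\ge k$ at its location. By Lemma~\ref{lem:three}, this depends on $b$ only through $b|k$. Let $\phi_b^k$ be obtained by deleting the terms $j>k$ in \eqref{eq:hard}. It also depends only on $b|k$, and
\begin{equation}\label{eq:trunc}
|\phi_b(x)-\phi_b^k(x)|\le1200A\,(J(x,b)-k)_+ .
\end{equation}
Let $\P$ be the joint law of $b$ and the run. Let $\Q$ be the law when the first $a-1$ deep samples are answered using $\phi_b^k$ in place of $\phi_b$.

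By \eqref{eq:trunc}, the two functions agree at samples that are not deep. So under $\Q$, every answer before the $a$th deep sample comes from $\phi_b^k$. Given $b|k$, the existence and locations of the first $a$ deep samples are then independent of the remaining bits. At most two words of each length are open at any point. Hence each of these samples, conditionally on its existence, satisfies
\[
\Q(J\ge k+l)\le2^{1-l}\quad(l\ge1),\qquad
\E_\Q(J-k)_+^2\le\sum_{l\ge1}(2l-1)2^{1-l}=6 .
\]
If $a=1$, then $\Q=\P$. Otherwise, the chain rule and \eqref{eq:trunc} give
\[
\mathrm{KL}(\Q\,\|\,\P)\le(a-1)\frac{6(1200A)^2}{2v_f^2}\le\frac1{18}.
\]
By Pinsker's inequality, the total variation distance is at most $1/6$.

Let $E$ be the event that more than $a/2$ of the first $a$ deep samples have $J\ge k+5$. Markov's inequality gives $\Q(E)\le1/8$, so $\P(E)\le7/24$. If the algorithm succeeds, the extra samples have depth $n$ by \eqref{eq:depth}, so at least $a$ deep samples exist. If also $E$ fails, at least $a/2$ of them have $J<k+5$, and none of these is an extra sample. This happens with probability at least $2/3-7/24>1/3$.
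\end{proof}

\begin{theorem}\label{thm:three}
If $p\le1/3$ and $m\ge CT\ln T$, then $N(p)\ge c\,TB/\ln^3T$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:info} with $k=0,5,10,\dots$. The depth ranges are disjoint, so the expected number of samples is at least
\[
\Big\lfloor\frac n5\Big\rfloor\frac a6\ \ge\ c\,\frac\Delta A\Big(1+\frac{v_f^2}{A^2}\Big)\ \ge\ \frac{c\,TB}{\ln^3T}.
\]
This holds on average over $b$, and hence for some $b$.
\end{proof}

Theorems~\ref{thm:basic}, \ref{thm:two} and~\ref{thm:three} together prove Theorem~\ref{thm:main}.

\begin{remark}
\begin{enumerate}
\item For $q=2$, the bound on $A$ improves $\ln^3T$ to $(\ln T)^{9/4}$. The hard functions also have $LR$-Lipschitz gradients, and $LR\to0$ as $\epsilon\to0$, so they meet both smoothness requirements of \cite{SX23}. The lower bound applies a fortiori to second-order stationary points. By Lemma~\ref{lem:three}, it persists if the oracle returns derivatives of all orders.

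\item The stopping time in \cite{SX23} only asks that some trial point be stationary, without identifying it. Theorem~\ref{thm:three} also bounds the expected number of samples taken before the first one at an $\epsilon$-stationary point, provided $a\le2^{n/2}/48$. This holds for fixed $L,\Delta,v_f$ and small $\epsilon$. To see this, take $k\le n/2$ in Lemma~\ref{lem:info}, omit the extra samples, and add to $E$ the event that one of the first $a$ deep samples has depth $n$. This raises $\Q(E)$ by at most $2a2^{-n/2}\le1/24$, so $\P(E)\le1/3$. Outside $E$, the first $a$ deep samples precede any stationary one.

\item Some questions remain open. One is the exact power of the logarithm for $p\le1/3$, and another is the complexity for $p\le1/3$ in fixed dimension. We also do not know whether the upper bound for $1/3<p\le1/2$ extends to second-order stationary points, since Proposition~\ref{prop:route} may produce saddle points.
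\end{enumerate}
\end{remark}

\end{document}
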